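# Tokunaga's law and space-filling layouts for typical Horton self-similar trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planted binary plane tree chosen uniformly among those with prescribed numbers of branches and edges in each Horton–Strahler order. We first count these trees exactly. We then suppose that the prescribed numbers obey Horton's laws of branch numbers and branch lengths, with exponents $R>2$ and $1<c<R$. We prove that, asymptotically and away from the extreme orders, almost every such tree obeys Tokunaga's law with parameters $a=(R-2)(1-c/R)$ and $c$. This derives the two-parameter law from maximum entropy for every $a>0$ and $c>1$. Finally, when Horton's laws hold up to constant factors, we prove that a typical tree can be drawn in $\mathbb Z^d$, $d\ge2$, without crossings, in linear volume, and with bounded mean edge length in every order, if and only if $R\le c^d$. The boundary case includes the uniform random binary tree in the plane.

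## I. Introduction

River basins, plants and vascular systems are commonly compared through the ordering of branches introduced by Horton [3] and Strahler [4]. Three regularities recur in such data. The number of branches decreases by a factor $R$ from one order to the next. Their mean length increases by a factor $c$. A branch of order $j$ receives on average $ac^{j-i-1}$ side branches of order $i$. The first two statements are Horton's laws, and the third is Tokunaga's law [5], [6].

Tokunaga's law implies Horton's laws [5], [6], but its own origin is less clear. It holds with $(a,c)=(1,2)$ in Shreve's model of a uniformly random tree [7]–[9]. Dodds and Rothman [10] gave a heuristic derivation from Horton's laws, assuming self-similarity and uniform drainage density. Kovchegov and Zaliapin [11] derived the *critical* case $a=c-1$ from time invariance of a branching process. They noted that observed trees typically have $a\ne c-1$, and posed the justification of the general law as an open problem.

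Chunikhina [1] computed the entropy rate of trees obeying the law of branch numbers and found that it is largest at $R=4$. The results of [1], [2] imply that critical Tokunaga trees attain the maximal rate for a given $R$; see [12]. The paper [1] asks why rivers have $R\neq4$, and points to feasibility constraints as a possible reason.

In this work we prescribe both of Horton's laws and describe the tree of maximal entropy. Theorem 1 shows that it obeys the general Tokunaga law, which supplies a justification of the kind requested in [11]. No assumption is made on the placement of side branches.

Theorem 2 decides when this tree fits into $d$-dimensional space with bounded mean edge length in each order. The threshold $R=c^d$ is suggested by the dimension $\log R/\log c$ of [13], and particular deterministic space-filling trees are constructed in [14]. We prove that typical trees fit up to and including the threshold. In the ensemble of [1], the plane therefore admits exactly the exponents $R\ge4$.

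Section II fixes notation, and Section III contains the enumeration. The main theorems are stated in Section IV. Their proofs are collected in the Appendix.

## II. Preliminaries

### A. Trees and their orders

A *planted binary plane tree* has a root of degree one, and each other vertex is a leaf or has an ordered pair of children. We picture it growing upwards. The space of such trees with $N$ vertices is $\mathscr T_N$.

Leaves have order 1. A vertex whose children have orders $i,j$ has order $\max(i,j)+\delta_{ij}$, and an edge has the order of its upper endpoint. A *branch* is a maximal chain of edges of one order running towards the root. Its *basin* consists of the branch and everything above it. The largest order is denoted by $K$.

A branch of order $j\ge2$ has two *principal tributaries* of order $j-1$ at its top. At each vertex between two of its edges it has a *side branch* of lower order. The word *tributary* covers both kinds.

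Let $N_k$ and $L_k$ be the numbers of branches and edges of order $k$, and let $\ell_k=L_k/N_k$. Thus $N=2N_1$. Let $N_{ij}$ count the side branches of order $i$ on branches of order $j$. The *Tokunaga ratios* are $T_{ij}=N_{ij}/N_j$.

### B. Horton data

We call $\mathcal D=(N_k,L_k)_{k\le K}$ the *Horton data* of a tree, and write $\mathscr T_{\mathcal D}$ for the space of trees with these data. Put
$$M_k=N_k-2N_{k+1},\qquad S_k=L_k-N_k,\qquad P_k=\sum_{l\ge k}L_l-2N_k+1 .$$
Integer data are *admissible* if $N_K=1$, $P_1=0$, all $S_k\ge0$, and $0\le M_k\le P_{k+1}$ for $k<K$. Then
$$P_K=S_K,\qquad P_k=P_{k+1}-M_k+S_k,\qquad N_k\ge2N_{k+1}. \tag{1}$$

### C. Horton's laws

Fix $R>2$ and $1<c<R$, and set
$$a=(R-2)(1-c/R).$$
This is the classical relation between the exponents [5], [10]. Every pair $a>0$, $c>1$ corresponds to exactly one $R>\max(2,c)$.

A family of admissible data *obeys Horton's laws* if the ratios $\ell_{k+1}/\ell_k$ are bounded above and, uniformly over the family,
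$$\frac{N_k}{N_{k+1}}\to R,\qquad \frac{\ell_{k+1}}{\ell_k}\to c\qquad\text{as }\min(k,K-k)\to\infty. \tag{2}$$
Admissible data are *$B$-regular* if
$$B^{-1}\le N_k/R^{K-k}\le B,\qquad B^{-1}\le \ell_k/c^k\le B\qquad(1\le k\le K). \tag{3}$$

## III. Number of trees with given Horton data

The following formula refines Shreve's count [7], in which only the $N_k$ are prescribed.

**Lemma 1.** *The space $\mathscr T_{\mathcal D}$ is nonempty exactly when $\mathcal D$ is admissible, and then*
$$|\mathscr T_{\mathcal D}|=\prod_{k=2}^K2^{S_k}\binom{L_k-1}{N_k-1}\binom{P_k}{M_{k-1}} .$$

*Example 1.* For $(N_1,N_2,N_3)=(7,3,1)$, the possible values of $(L_2,L_3)$ are $(4,2)$ and $(3,3)$. They give 12 and 8 trees, which together are the 20 trees displayed in [1].

*Example 2.* Every pair $(R,c)$ as above occurs. Take $N_k=\lfloor R^{K-k}\rfloor$, $P_1=0$, and
$$P_{k+1}=M_k+\Big\lfloor (R-2)R^{K-k-1}\,\frac{c^k-c}{c-1}\Big\rfloor ,$$
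and define $S_k$ by (1). Then $S_1=0$, $S_K$ is of order $c^K$, and
$$S_k=aR^{K-k}\,\frac{c^{k-1}-1}{c-1}+O(1)\qquad(1<k<K).$$
For large $K$ these data are admissible and satisfy (2) and (3).

## IV. Trees of maximal entropy

The distribution of maximal entropy on $\mathscr T_{\mathcal D}$ is the uniform one. Probabilities refer to it unless stated otherwise.

### A. Tokunaga's law in the space $\mathscr T_{\mathcal D}$

Put $p_k=M_k/P_{k+1}$, with $0/0=0$.

**Lemma 2.** *For all admissible data and $i<j$,*
$$\mu_{ij}:=\mathbb E N_{ij}=S_j\,p_i\prod_{i<l<j}(1-p_l),\qquad \mathbb E z^{N_{ij}}\le e^{\mu_{ij}(z-1)}\quad(z>0).$$

**Theorem 1.** *Consider a family of data obeying Horton's laws with exponents $R>2$ and $1<c<R$. For every $\varepsilon>0$ and $k\ge1$ there are $m>k$ and $\delta>0$ such that the following hold for all data in the family.*

*(i) For $m\le i\le K-m$,*
$$\mathbb P\big(|T_{i,i+k}-ac^{k-1}|>\varepsilon\big)\le2e^{-\delta N_i}.$$

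*(ii) With probability at least $1-\varepsilon$, simultaneously for all $m\le i<j\le K-m$,*
$$(1-\varepsilon)\,a\,\frac{\ell_j}{\ell_{i+1}}\le T_{ij}\le(1+\varepsilon)\,a\,\frac{\ell_j}{\ell_{i+1}} .$$

The conclusion does not hold for every tree. Away from the extreme orders $M_i\le S_{i+1}$, so all side branches of order $i$ can be placed on branches of order $i+1$. The resulting trees have $T_{ij}=0$ for $j>i+1$.

Theorem 1 bounds the entropy cost of such behavior. Suppose an arbitrary random tree $T\in\mathscr T_{\mathcal D}$ falls in the exceptional set of (i) with probability $p$. Conditioning on that event shows that its Shannon entropy satisfies
$$H(T)\le\log_2|\mathscr T_{\mathcal D}|+2-p\,\delta N_i .$$

### B. Layouts of trees from $\mathscr T_{\mathcal D}$

A *layout* of $T$ in $\mathbb Z^d$ sends vertices to distinct lattice points and edges to lattice paths that meet only at common endpoints. For $d=2$ it must also preserve the left–right order of children. Let $W_k$ be the total length of the paths representing edges of order $k$. The *stretch* of $T$ is
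$$\lambda_d(T)=\min_{\text{layouts}}\ \max_{k\le K}\ \frac{W_k}{L_k}.$$
Bounded stretch means that, in every order, the mean geometric length of a branch is comparable to its mean number of edges.

**Theorem 2.** *Fix $d\ge2$, $R>2$, $1<c<R$, $B\ge1$ and $\varepsilon>0$, and put*
$$\kappa=\max\Big(0,\ \frac1d-\frac{\log c}{\log R}\Big).$$
*There is $C$ such that, for all $B$-regular data, with probability at least $1-\varepsilon$,*
$$C^{-1}N^\kappa\le\lambda_d(T)\le CN^\kappa .$$
*On this event the upper bound is attained by a layout in a cube of volume at most $CN$, with the root on its boundary. In particular, the stretch is bounded in probability as $K\to\infty$ if and only if $R\le c^d$.*

Individual edges of the layout may be long. Some averaging is natural here, because a single perfect subtree of depth $t$ forces an edge of length at least a constant times $2^{t/d}/t$.

Linear-area layouts of trees go back to Valiant [15] and Leiserson [16]; see also Dolev and Trickey [17]. We use their idea of recursive placement with narrow corridors. The direct estimate of the length of a branch in such a construction is a sum over all lower orders. At $R=c^d$ its terms are equal, which loses a factor $\log N$. We remove this factor by postponing tributaries and drawing them in batches.

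### C. The spaces $\mathscr T_{K,R}$ and $\mathscr T_N$

Fix $\alpha\in(1,R)$. Following [1], let $\mathscr T_{K,R}$ consist of the trees of order $K$ with $|N_k-R^{K-k}|<\alpha^{K-k}$ for all $k$. Lengths are now unconstrained.

**Theorem 3.** *Let $T$ be uniform on $\mathscr T_{K,R}$ with $R>2$, or uniform on $\mathscr T_N$, in which case put $R=4$. Set $c=R/2$. For every $\varepsilon>0$, $k\ge1$ and $d\ge2$ there are $m$ and $C$, independent of the size of the tree, such that with probability at least $1-\varepsilon$:*

*(i) $|T_{i,i+k}-(c-1)c^{k-1}|\le\varepsilon$ for all $m\le i\le K-m$;*

*(ii) the bounds and the layout of Theorem 2 hold.*

*Thus the stretch is bounded in probability if and only if $R\ge2^{d/(d-1)}$.*

For $\mathscr T_N$, the ratios in (i) are classical [8], [9]. Part (ii) says that Shreve's random network can occupy a positive fraction of a square, without crossings and with bounded mean edge length in every order. The entropy maximizer $R=4$ is exactly the endpoint of the range permitted by the plane. The values 4.51 and 4.69 quoted in [1] for the Amazon and the Mississippi lie inside that range.

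## V. Conclusion

Once Horton's two laws are imposed, Tokunaga's two-parameter law holds for almost all trees, so observing it does not by itself indicate a further mechanism. The same two exponents decide whether a typical tree fits into a given dimension.

For the question raised in [1], planar feasibility in our sense excludes typical trees with $R<4$ and allows all $R\ge4$. It restricts the direction of a deviation from 4 but does not force one. We do not explain the size of the observed deviation.

## VI. Appendix

The letter $C$ denotes constants that depend only on the fixed parameters of the statement being proved.

### A. Auxiliary Lemma

**Lemma 3.** *(a) Choose $M$ of $P$ objects uniformly, and let $p=M/P$. The number $V$ chosen among $f$ marked objects has mean $fp$ and variance at most $fp$. Moreover, $\mathbb Ez^V\le(1-p+pz)^f$ for $z>0$.*

*(b) Choose a uniform composition of the integer $gn$ into $n$ positive parts. The sum of $z$ specified parts has mean $zg$ and variance $z\frac{n-z}{n+1}g(g-1)\le zg(g-1)$. A specified part equals 1 with probability at most $1/g$.*

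The moments are those of the hypergeometric and beta-binomial distributions. The last inequality in (a) is Hoeffding's comparison of sampling with and without replacement [18, Theorem 4]. For $g>1$, the probability in (b) is $(n-1)/(gn-1)$.

### B. Proof of Lemma 1

Start with the branch of order $K$. For $k=K,\dots,2$, perform two operations.

- $(a_k)$ Distribute $L_k$ edges among the $N_k$ branches of order $k$, giving each at least one. This creates $S_k$ intermediate vertices, called *slots*. Assign each a side, left or right.
- $(b_{k-1})$ Choose $M_{k-1}$ of the vacant slots and attach a branch of order $k-1$ to each. Also attach two such branches at the top of every branch of order $k$.

By (1), there are $P_k$ vacant slots before $(b_{k-1})$. Admissibility says precisely that all operations are possible, that no slot remains vacant, and that $S_1=0$.

Induction from the leaves shows that the assigned orders are the true orders. Conversely, a tree with data $\mathcal D$ determines all the choices. Operation $(a_k)$ has $2^{S_k}\binom{L_k-1}{N_k-1}$ outcomes and $(b_{k-1})$ has $\binom{P_k}{M_{k-1}}$, whatever the earlier choices were. This proves the formula. ∎

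It follows that making every choice uniformly produces a uniform tree. Let $\mathcal F_i$ be the information available just after $(b_i)$, with $\mathcal F_K$ trivial.

### C. Proof of Lemma 2

A slot on a branch of order $j$ contributes to $N_{ij}$ when it is passed over in $(b_{j-1}),\dots,(b_{i+1})$ and chosen in $(b_i)$. This has probability $p=p_i\prod_{i<l<j}(1-p_l)$, which gives the mean.

Apply Lemma 3(a) to the chosen slots in $(b_i)$, and then successively to the unchosen slots in $(b_{i+1}),\dots,(b_{j-1})$. We obtain
$$\mathbb Ez^{N_{ij}}\le(1-p+pz)^{S_j}\le e^{\mu_{ij}(z-1)}.\qquad∎$$

### D. Proof of Theorem 1

All limits are uniform over the family, and are taken as the indices move away from both 1 and $K$.

The ratios $L_{l+1}/L_l$ are bounded and tend to $c/R<1$. Hence there is $\theta<1$ such that $L_{j+s}/L_j\le C\theta^s$ for all large $j$ and $0\le s\le K-j$. Also $\ell_l\ge1$ and $\ell_{l+1}/\ell_l\to c>1$, so $\ell_j\to\infty$. Dominated convergence gives
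$$\frac{P_j}{L_j}=\sum_{s\ge0}\frac{L_{j+s}}{L_j}-\frac{2N_j-1}{L_j}\longrightarrow\frac1{1-c/R}.$$
Therefore
$$\ell_{l+1}\,p_l=\frac{M_l}{N_{l+1}}\cdot\frac{L_{l+1}}{P_{l+1}}\longrightarrow(R-2)(1-c/R)=a .$$
Since $\ell_l$ grows geometrically, $\sum_{m\le l\le K-m}p_l\to0$ as $m\to\infty$. Lemma 2 now yields, uniformly over $m\le i<j\le K-m$,
$$\frac{\mu_{ij}}{N_j}=(\ell_j-1)\,p_i\prod_{i<l<j}(1-p_l)=(1+o(1))\,a\,\frac{\ell_j}{\ell_{i+1}}. \tag{4}$$

The generating function bound in Lemma 2 gives the usual Chernoff estimate
$$\mathbb P(|N_{ij}-\mu_{ij}|>\eta\mu_{ij})\le2e^{-\eta^2\mu_{ij}/3}\qquad(0<\eta<1). \tag{5}$$
For $j=i+k$, the right side of (4) tends to $ac^{k-1}$, and $N_j/N_i\to R^{-k}$. This proves (i).

For (ii), fix $c_1\in(1,c)$. For large $m$, (4) gives $\mu_{ij}\ge\frac a2\,2^{K-j}c_1^{\,j-i-1}$. The sum of (5) over $m\le i<j\le K-m$ therefore tends to zero as $m\to\infty$. ∎

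### E. Proof of Theorem 2: basin sizes and the lower bound

For a set $U$ of branches of one order, let $n_s(U)$ be the number of branches of order $s$ in their basins.

**Lemma 4.** *For any admissible data, let $U$ be an $\mathcal F_i$-measurable set of branches of order $i$. For $s\le i$,*
$$\mathbb E[n_s(U)\mid\mathcal F_i]\le|U|\frac{N_s}{N_i},\qquad \operatorname{Var}(n_s(U)\mid\mathcal F_i)\le6|U|\Big(\frac{N_s}{N_i}\Big)^2 .$$

*Proof.* Define $\gamma_s=1/N_s$, $\beta_s=0$, and, for $l>s$,
$$\beta_l=p_{l-1}\gamma_{l-1}+(1-p_{l-1})\beta_{l-1},\qquad \gamma_l=2\gamma_{l-1}+(\ell_l-1)\beta_l .$$
Let $f_l$ be the number of vacant slots in the basins of $U$ just after $(b_l)$, so that $f_i=0$. By Lemma 3 and induction on $l$,
$$\mathbb E[n_s(U)/N_s\mid\mathcal F_l]=\gamma_l\,n_l(U)+\beta_lf_l\qquad(s\le l\le i).$$
The coefficients do not depend on $U$ or $i$. Applying the identity to the set of all branches of order $l$ gives $\gamma_l\le1/N_l$, which proves the mean bound. The recursions then give $\beta_l\le1/N_l$ and $(\ell_l-1)\beta_l\le1/N_l$.

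Consider the martingale of conditional expectations of $n_s(U)/N_s$ along the construction. By Lemma 3(b), its increment at $(a_l)$ has conditional variance at most
$$\beta_l^2\,n_l(U)\,\ell_l(\ell_l-1)\le2n_l(U)/N_l^2 .$$
Its increment at $(b_l)$ is $\gamma_l-\beta_l$ times a centered hypergeometric variable. By Lemma 3(a), its variance given $\mathcal F_i$ is at most $\mathbb E[n_l(U)\mid\mathcal F_i]/N_l^2$. Using the mean bound and (1), the total variance is at most
$$\frac{3|U|}{N_i}\sum_{l\le i}\frac1{N_l}\le\frac{6|U|}{N_i^2}.\qquad∎$$

We now prove the lower bound. Put
$$A_k=\frac1{N_1}\Big(N_k\sum_\sigma n_1(\sigma)^2\Big)^{1/2},$$
where $\sigma$ runs over the branches of order $k$. Lemma 4 gives $\mathbb EA_k\le\sqrt7$. By Markov's inequality there is $C_0$ such that, with probability at least $1-\varepsilon/2$,
$$\sum_kA_k\,c^{-(K-k)/4}\le C_0 .$$

On this event, take any layout with $W_k\le\lambda L_k$ for all $k$. Call a branch of order $k$ *long* if its length exceeds $\lambda\ell_kt_k$, where $t_k=4C_0^2c^{(K-k)/2}$. There are at most $N_k/t_k$ long branches of order $k$. By Cauchy–Schwarz, the basins of all long branches contain at most $\sum_kN_1A_kt_k^{-1/2}\le N_1/2$ leaves.

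The path from any other leaf to the root uses at most one branch of each order, and none of them is long. Its length is at most $\lambda\sum_k\ell_kt_k\le C\lambda c^K$. Leaves occupy distinct lattice points, so $N_1/2\le(C\lambda c^K)^d$. Together with $\lambda\ge1$ and (3), this gives $\lambda\ge C^{-1}N^\kappa$. ∎

### F. Proof of Theorem 2: the upper bound

Put $\rho=\max(c,R^{1/d})$, so that $\rho<R$. We construct a layout of volume at most $CN$ with
$$W_k\le CN_k\rho^k\qquad(1\le k\le K). \tag{6}$$
By (3), this gives stretch at most $C(\rho/c)^K\le CN^\kappa$.

**Step 1: two properties of a typical tree.** Let $U_{ij}$ be the set of tributaries of order $i$ of branches of order $j$. Put
$$u_{ij}=N_jc^{j-i},\qquad w(U)=\sum_ss^{10d+1}n_s(U).$$
We claim that, with probability at least $1-\varepsilon/2$,
$$|U_{ij}|\le Cu_{ij},\qquad w(U_{ij})\le Cu_{ij}R^i\qquad\text{for all }i<j. \tag{7}$$

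Since $p_i\le1$ and $P_{i+1}\ge N_{i+1}(\ell_{i+1}-1)$, (3) gives $p_i\le Cc^{-i}$. Hence $\mu_{ij}\le Cu_{ij}$. Lemma 2 with $z=2$ gives
$$\mathbb P(N_{ij}>Du_{ij})\le(2^{-D}e^C)^{u_{ij}} .$$
Outside this event $|U_{ij}|\le(D+2)u_{ij}$.

Given $\mathcal F_i$, Lemma 4 and the triangle inequality show that $w(U_{ij})$ has mean at most $C|U_{ij}|R^i$ and standard deviation at most $C|U_{ij}|^{1/2}R^i$. When $|U_{ij}|\le(D+2)u_{ij}$, Chebyshev's inequality bounds the conditional probability that $w(U_{ij})>2C(D+2)u_{ij}R^i$ by $1/(Du_{ij})$.

Since $\sum_{i<j}1/u_{ij}\le C$, taking $D$ large proves (7). The rest of the proof is deterministic.

**Step 2: a schedule.** We maintain a left-to-right list of *open wires*, each representing a branch. A *cursor* sits in a gap of the list or at one of its ends. Initially the list contains only the branch of order $K$.

A *step* is either idle or acts on a wire next to the cursor in one of three ways.

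- *Cross:* move the cursor over the wire.
- *Fork:* insert a new wire immediately to its left or right, or one on each side. The cursor stays next to the old wire.
- *Close:* delete the wire.

The step *handles* that wire and any wires it creates. A *$k$-pause* consists of $k^{10d}$ idle steps. The batch sizes are
$$q_{ij}=\min(i,j-i)^4 .$$

The *sweep* of a branch $\sigma$ of order $j$ starts with the cursor next to $\sigma$ and runs as follows.

1. Make a $j$-pause.
2. Go through the junctions of $\sigma$ from bottom to top. At each, fork to create its side branch on the correct side, or its two principal tributaries. New wires are *pending* until their own sweeps begin.
   - When a side branch of order $i$ brings the number of such side branches of $\sigma$ to a multiple of $q_{ij}$, perform rounds $1,\dots,i$.
   - After the top fork, perform rounds $1,\dots,j-1$.
3. Close $\sigma$ and make a $j$-pause.

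*Round $i$* is empty if $\sigma$ has no pending tributary of order $i$. Otherwise treat the two sides of $\sigma$ in turn, crossing $\sigma$ when necessary. On each side, move outwards as far as the outermost pending tributary of order $i$. Sweep each such tributary on reaching it, cross the other pending wires on the way, and return to $\sigma$.

In addition, every step that creates or crosses a pending wire of order $k$ is preceded and followed by a $k$-pause.

The full schedule is the sweep of the branch of order $K$. The branch of the innermost sweep in progress is called *current*.

**Step 3: properties of the schedule.**

*(P1) At any time, the open wires of order $i<K$ are tributaries of a single branch. If its order is $j$, there are at most $q_{ij}+1\le i^4+1$ of them.*

During round $i$ of $\sigma$, it has no pending tributaries of order below $i$. Thus, if the sweeps in progress have orders $j_1>j_2>\cdots$, the open tributaries of the $r$th have orders in $[j_{r+1},j_r)$, with lower endpoint 1 for the last. These ranges are disjoint. The bound follows from the rule for starting rounds.

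*(P2) A pending wire of order $k$ is crossed only in rounds $i<k$ of its parent, and at most twice for each $i$.*

It is crossed in round $i$ only if a pending wire of order $i$ lies further out. Such a wire is older, and none survives the first round $i$ after the creation of the given wire.

By (P2), each branch of order $k$ accounts for at most $Ck^{10d+1}$ steps. Here the at most two crossings of a branch in one of its nonempty rounds are charged to a tributary swept in that round. Hence the sweep of $\tau$ takes at most $Cw(\tau)$ steps. By (1), the full schedule takes at most $CN$ steps.

For an interval $I$ of steps, its *window* at a given time consists of the open wires handled at some step of $I$.

*(P3) Throughout $I$, the window is a consecutive part of the list and has at most $C|I|^{1/(2d)}$ wires. The lists to its left and right do not change.*

The cursor never passes a wire that is not handled, which gives all the assertions except the size bound. That bound is clear if $I$ has at most one non-idle step, so suppose it has at least two.

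If a pending wire of order $k$ is created or crossed in $I$, then $I$ contains a whole $k$-pause. Every other handled wire is handled as the current branch. Suppose $\sigma\ne\tau$ are both handled in this way, and the order $k$ of $\tau$ does not exceed that of $\sigma$. Then $I$ contains a non-idle step inside the sweep of $\tau$ and another outside it. Again it contains a whole $k$-pause.

Thus all handled wires but one have order at most $|I|^{1/(10d)}$. Summing (P1) over these orders proves (P3).

**Step 4: the layout.** Append idle steps so that the total number $n\le CN$ is a power of $2^d$. The *blocks* are the intervals obtained from $[1,n]$ by repeated division into $2^d$ equal parts.

For each block of length $2^{dr}$, we draw the history of its window in a cube of side $s_r$. The initial window enters along a fixed row of the bottom face. The final window leaves along a fixed row of the top face. Both occupy consecutive lattice points in list order.

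For $r=0$, a cube of fixed size suffices. A crossed wire passes through, and a closed wire ends. A fork is a vertex from which the new wires leave on the prescribed sides.

For $r\ge1$, the window has at most $b=\lceil C2^{r/2}\rceil$ wires by (P3). Place the cubes of the $2^d$ sub-blocks in a $2\times\dots\times2$ array, surrounded and separated by corridors of width $C_1b$. Lead the window as a ribbon of parallel lattice paths from the entrance to each small cube in turn, and then to the exit. In the plane, the ribbon goes up the left column, down the middle corridor, and up the right column.

Before each small cube, split the ribbon into three parts according to (P3). The middle part enters the cube, and the other two pass to its left and right. Rejoin them with the outgoing wires above it.

This requires a bounded number of turns, splits and joins, each fitting in a box of side $O(b)$. A sufficiently large constant $C_1$ therefore accommodates them. In the plane the ribbon keeps its order and has no crossings. For $d\ge3$, any required reordering also fits in a box of side $O(b)$, by giving each wire its own layer.

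We obtain $s_r=2s_{r-1}+O(2^{r/2})$, so $s_r\le C2^r$. Finally, for each branch of order at least 2, erase the part of its wire beyond its top fork. The result is a layout of $T$ in a cube of volume at most $CN$, with the root on the boundary.

At block $I$, the construction adds length at most $C|I|^{1/d}$ to each wire that is in its window at an endpoint of one of its sub-blocks. For a one-step block we use its own two endpoints. No other wire receives length at $I$.

**Step 5: lengths.** For a set $Z$ of steps, define
$$\Phi(Z)=\sum_{\text{blocks }I\text{ meeting }Z}|I|^{1/d}.$$
Let $g$ run over the gaps between consecutive elements of $Z$. At most $2+2\sum_g\min(1,g/t)$ blocks of length $t$ meet $Z$. Summing over $t=2^{dr}$ gives
$$\Phi(Z)\le C\Big(n^{1/d}+\sum_gg^{1/d}\Big). \tag{8}$$

Let $X_j$ be the set of steps handling a branch of order $j$ as the current branch. Let $Y_{kj}$ consist of the steps that create a member of $U_{kj}$ or cross it while pending, together with the first non-idle step of each member's sweep.

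Consider the wires of order $k<K$ in the window of $I$ at one time. Those with one of their $Y_{kj}$ steps in $I$ number at most $q_{kj}+1$, by (P1). Any other was already being swept when $I$ began. There is at most one such wire, and its presence means that $I$ meets $X_k$. The single wire of order $K$ is handled only in $X_K$. Therefore
$$W_k\le C\,\Phi(X_k)+C\sum_{j>k}q_{kj}\,\Phi(Y_{kj}). \tag{9}$$

Summing over all blocks gives $\Phi(X_1)\le2n\le CN_1$. We claim that
$$\Phi(X_j\cup Y_{kj})\le CN_j\rho^j\qquad(k<j). \tag{10}$$
Enlarge this set by the first and last steps of every sweep of order $j$, and of every nonempty round belonging to such a sweep. The gaps in (8) are then of three kinds.

*Between sweeps.* There are at most $N_j$ gaps, of total length at most $n$. By Hölder's inequality they contribute at most $N_j^{1-1/d}n^{1/d}\le CN_jR^{j/d}$. This also bounds the term $n^{1/d}$.

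*Within a sweep but outside its rounds.* We use $g^{1/d}\le g$. By (7), the contribution is at most
$$C\Big(N_j\,j^{10d}+\sum_{i<j}u_{ij}\,i^{10d}\Big)\le CN_jc^j .$$

*Within rounds $i$.* The number of these rounds is at most
$$N_j+\sum_{i\le l<j}\frac{|U_{lj}|}{q_{lj}}\le C\,\frac{u_{ij}}{q_{ij}},$$
because $q_{ij}\le(1+l-i)^4q_{lj}$ and $q_{ij}\le Cc^{j-i}$. Each contains at most four points of the enlarged set besides those of $Y_{kj}$.

By (P2), $Y_{kj}$ has at most $2|U_{kj}|\le Cu_{ij}c^{-(k-i)}$ points in these rounds if $i\le k$, and none if $i>k$. By (P2) and (7), their total duration is at most
$$C\Big(w(U_{ij})+\sum_{i<l<j}|U_{lj}|\,l^{10d}\Big)\le Cu_{ij}R^i .$$
Since $1-1/d\ge1/2$, Hölder's inequality bounds the contribution of these gaps by
$$Cu_{ij}R^{i/d}\Big(q_{ij}^{-1/2}+c^{-(k-i)/2}\,\mathbf 1_{\{i\le k\}}\Big).$$
Here $u_{ij}R^{i/d}\le N_j\rho^j$. The factor in parentheses has bounded sum over $i$, because $q_{ij}^{-1/2}=\min(i,j-i)^{-2}$. This proves (10).

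Finally, (9), (10), (3) and $\rho<R$ give
$$W_k\le CN_k\rho^k\Big(1+\sum_{t\ge1}t^4(\rho/R)^t\Big)\le CN_k\rho^k ,$$
which is (6). ∎

### G. Proof of Theorem 3

Given its data $\mathcal D$, the tree is uniform on $\mathscr T_{\mathcal D}$. We show that, with probability arbitrarily close to one, $\mathcal D$ belongs to a fixed family satisfying (2) and (3) with $c=R/2$. Then $a=c-1$. Part (i) follows by summing Theorem 1(i) over $i$ and increasing $m$, and part (ii) follows from Theorem 2.

Let $T^{(k)}$ consist of the branches of order at least $k$, with vertices of degree two suppressed. To obtain $T^{(k-1)}$ from it, subdivide its $2N_k-1$ edges into $N_{k-1}-1$ edges. Then attach a leaf on either side of each new vertex, and two leaves to each old leaf. The number of choices depends only on $N_k$ and $N_{k-1}$; this is the decomposition of [7], [1].

Consequently, given all the branch numbers, the successive subdivisions are uniform compositions. Given only $N_1,\dots,N_k$ in the space $\mathscr T_N$, the tree $T^{(k)}$ is uniform among trees with $N_k$ leaves.

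*Branch numbers.* We first obtain constants $D$ and $\theta<1$ with
$$|N_k/N_{k+1}-R|\le D\theta^{K-k}\qquad(k<K). \tag{11}$$
In $\mathscr T_{K,R}$ this follows from the definition.

In $\mathscr T_N$, $N_{k+1}$ is the number $V$ of pairs of sibling leaves in $T^{(k)}$. Given $N_k=n$, contracting $r$ marked pairs gives
$$\mathbb E\binom Vr=\binom{n-r}r\frac{\mathcal C_{n-r-1}}{\mathcal C_{n-1}},$$
where $\mathcal C_n$ is the Catalan number. The cases $r=1,2$ give mean $n/4+O(1)$ and variance $O(n)$. Hence $|V-n/4|>n^{3/4}$ has probability at most $Cn^{-1/2}$.

The $N_k$ at least halve at each step. Thus the probability that this deviation occurs for some $k$ with $N_k\ge n_0$ is at most $Cn_0^{-1/2}$. Take $n_0$ large. Outside this event,
$$|N_k/N_{k+1}-4|\le DN_k^{-1/4}\le D\,2^{-(K-k)/4}$$
for all $k<K$, with $D$ depending on $n_0$. This proves (11), which implies the first halves of (2) and (3).

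*Branch lengths.* Condition on numbers satisfying (11), and put
$$g_k=\frac{N_{k-1}-1}{2N_k-1},\qquad \Gamma_j=\prod_{k=2}^jg_k .$$
We have $g_k\ge1$, and $g_k-c$ is exponentially small in $K-k$. Hence $C^{-1}c^j\le\Gamma_j\le Cc^j$.

Fix $j$, and let $Z_k$ count the edges of $T^{(k)}$ lying on branches of order $j$. Then $Z_j=N_j$ and $Z_1=L_j$. By Lemma 3(b), $\Gamma_kZ_k$ is a martingale as $k$ decreases. Its step from $k$ to $k-1$ has conditional variance at most $\Gamma_k^2Z_k$. Therefore, given $Z_k=z$,
$$\mathbb EL_j=z\Gamma_k,\qquad\operatorname{Var}L_j\le z\Gamma_k\sum_{l\le k}\Gamma_l\le Cz\Gamma_k^2 . \tag{12}$$
The formula for the mean goes back to Smart [19].

Taking $k=j$ gives
$$\mathbb P\big(|\ell_j/\Gamma_j-1|>N_j^{-1/4}\big)\le CN_j^{-1/2}.$$
The sum over $j\le K-m_0$ is arbitrarily small for large $m_0$.

For each of the remaining $m_0$ orders, Markov's inequality bounds $\ell_j/\Gamma_j$ above with high probability. For a lower bound, note that $g_k\ge(1+c)/2$ except at a bounded number of top orders. By Lemma 3(b), at every other step $Z_k$ increases with conditional probability at least $(c-1)/(c+1)$, and it never decreases.

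For any fixed $z$, it therefore exceeds $z$ after a bounded number of steps, with probability as close to one as we wish. From then on, (12) shows that $L_j$ is at least half its conditional mean with probability at least $1-C/z$. This gives $\ell_j\ge C^{-1}c^j$. If $K$ is too small to allow these steps, the same bound follows from $\ell_j\ge1$.

The data satisfying (11) and these length estimates form the required family. ∎

## References

[1] E. V. Chunikhina, "Entropy rates for Horton self-similar trees," arXiv:1804.06989, 2018.

[2] E. V. Chunikhina, *Information Theoretical Analysis of Self-Similar Trees*, Ph.D. thesis, Oregon State University, 2018.

[3] R. E. Horton, "Erosional development of streams and their drainage basins," *Geol. Soc. Am. Bull.*, vol. 56, 1945.

[4] A. N. Strahler, "Quantitative analysis of watershed geomorphology," *Trans. Am. Geophys. Union*, vol. 38, 1957.

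[5] E. Tokunaga, "Consideration on the composition of drainage networks and their evolution," *Geogr. Rep. Tokyo Metrop. Univ.*, vol. 13, 1978.

[6] S. D. Peckham, "New results for self-similar trees with applications to river networks," *Water Resour. Res.*, vol. 31, 1995.

[7] R. L. Shreve, "Statistical law of stream numbers," *J. Geol.*, vol. 74, 1966.

[8] R. L. Shreve, "Stream lengths and basin areas in topologically random channel networks," *J. Geol.*, vol. 77, 1969.

[9] G. A. Burd, E. C. Waymire, and R. D. Winn, "A self-similar invariance of critical binary Galton–Watson trees," *Bernoulli*, vol. 6, 2000.

[10] P. S. Dodds and D. H. Rothman, "Unified view of scaling laws for river networks," *Phys. Rev. E*, vol. 59, 1999.

[11] Y. Kovchegov and I. Zaliapin, "Tokunaga self-similarity arises naturally from time invariance," *Chaos*, vol. 28, 2018; arXiv:1803.03741.

[12] Y. Kovchegov, I. Zaliapin, and E. Foufoula-Georgiou, "Critical Tokunaga model for river networks," *Phys. Rev. E*, vol. 105, 014301, 2022.

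[13] P. La Barbera and R. Rosso, "On the fractal dimension of stream networks," *Water Resour. Res.*, vol. 25, 1989.

[14] W. I. Newman, D. L. Turcotte, and A. M. Gabrielov, "Fractal trees with side branching," *Fractals*, vol. 5, 1997.

[15] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, vol. C-30, 1981.

[16] C. E. Leiserson, "Area-efficient graph layouts (for VLSI)," in *Proc. 21st IEEE FOCS*, 1980.

[17] D. Dolev and H. Trickey, "On linear area embedding of planar graphs," technical report, Stanford University, 1981.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Am. Stat. Assoc.*, vol. 58, 1963.

[19] J. S. Smart, "Statistical properties of stream lengths," *Water Resour. Res.*, vol. 4, 1968.
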